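\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Complexity of Multiplication-Only Muon-type Methods\\ in the Degenerate Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon-type methods approximate the spectral-norm linear minimization oracle (LMO) by matrix
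products. \citet{qian2026} showed that they converge without a lower bound on the singular
values of the momentum. For an $L$-smooth function of an $m\times n$ matrix, $m\le n$, with
initial gap $\Delta$, their analysis reaches a gradient of nuclear norm $\epsilon$ in
$O(\kappa)$ iterations, where $\kappa=L\Delta/\epsilon^2$, and each iteration takes
$O(\log m)$ products. We ask whether the logarithm has to be paid again in every iteration.
We study all methods that start from zero and use only gradient calls, matrix products,
transposes and linear combinations, with arbitrary scalar coefficients, memory and
parallelism. For $\kappa$ above an absolute constant and $n\ge m\kappa$, we prove that the
optimal number of sequential rounds is $\Theta(\kappa\log(2+m/\kappa))$. If also
$\kappa\le m^{\alpha}$ for a fixed $\alpha<1$, the optimal total number of gradient calls and
products is $\Theta(\kappa\log m)$, and inexact Gluon attains it. The latter conclusion holds
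for all shapes when $\kappa\le m^{\alpha/2}$. For star-convex functions in high dimension, we
show that the factor $\log m$ is again necessary, with bounds that match up to logarithms of
the accuracy.
\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}\label{eq:problem}
\min_{X\in\R^{m\times n}} f(X),\qquad m\le n,
\end{equation}
where $f$ is bounded below and \emph{$L$-smooth} in the sense that
$\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$ for all $X,Y$. Throughout, $\|\cdot\|$ is the
spectral norm and $\|\cdot\|_\star$ is the nuclear norm. We write $\cF(L,\Delta)$ for the
$L$-smooth functions with $f(0)-\inf f\le\Delta$. A point is \emph{$\epsilon$-stationary} if
$\|\nabla f(X)\|_\star\le\epsilon$, and we put $\kappa:=L\Delta/\epsilon^2$.

Muon \citep{jordan2024} and its extensions Scion \citep{pethick2025} and Gluon
\citep{riabinin2025} are designed for this geometry. They move along a solution of the linear
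minimization oracle (LMO) $\min\{\langle M^k,D\rangle:\|D\|\le1\}$, where $M^k$ is a gradient
or a momentum. With exact gradients and an exact LMO, $O(\kappa)$ iterations suffice in every
dimension \citep{kovalev2025,shen2025}, and this many gradient calls are necessary in high
dimension \citep{carmon2020}.

Implementations replace the exact LMO by a polynomial iteration, such as Newton--Schulz or
Polar Express \citep{amsel2025}. The guarantees of \citet{shulgin2025} and \citet{kim2026} for
such updates deteriorate in the \emph{degenerate case}, in which the normalized momentum has
very small positive singular values. \citet{qian2026} resolved this by measuring the error
through the objective of the LMO.

\begin{assumption}[\citealp{qian2026}]\label{as:lmo}
For some $\delta\in[0,1)$ and $\epsilon_1\ge0$, the computed direction satisfies
$\|\hat D^k\|\le1+\delta$, and
$\langle M^k,\hat D^k\rangle\le-(1-\delta)\|M^k\|_\star$ whenever
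$\|M^k\|_\star>\epsilon_1$.
\end{assumption}

Their analysis shows that $O(\log m)$ inner iterations achieve a constant $\delta$, however
small the least singular value is; see also \citet[Lemma~2.6]{zhang2026}. Their deterministic
method therefore uses $O(\kappa\log m)$ gradient calls and matrix products in total.

The lower bounds we know of do not account for the factor $\log m$. Those of \citet{zhang2026}
and \citet{hubler2026} grow with $m$, but they count stochastic gradients, and the growth comes
from the noise. \citet{tao2026} treat specific algorithms, and \citet{du2026a} treat a class in
which the exact polar factor is free. \citet{amsel2025} find the best composition of
polynomials for a single orthogonalization. No bound that counts only gradient calls of
unrestricted methods can contain the factor, since exact Muon does not pay it.

\subsection{Three ways in which the logarithm might be avoided}

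Even if one LMO call needs about $\log m$ products, a whole run could be much cheaper than
$\kappa$ separate calls.

(1) Work can be reused. Consecutive gradients are related, so a method can warm-start its inner
iteration, or keep a preconditioner as in Shampoo \citep{gupta2018} and refresh it with a few
products per step.

(2) The polynomials can be tuned. Recent solvers fit their coefficients to the current spectrum
\citep{yang2026,topollai2026} or use more general circuits \citep{du2026b}. Moreover, a method
does not have to satisfy Assumption~\ref{as:lmo} at any particular step.

(3) Work can be overlapped. Products for one gradient can run while later gradients are being
computed.

\vskip 2mm
{\em Can a method built from gradients and matrix products replace $\kappa\log m$ by something
smaller, such as $\kappa+\log m$?}
\vskip 2mm

We show that it cannot when $m$ is polynomially larger than $\kappa$ and $n\ge m\kappa$, and we
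determine how the number of rounds changes as $\kappa$ approaches $m$.

\subsection{Contributions}

All results concern the \emph{multiplication-only methods} of Definition~\ref{def:model}. These
start from zero and have no access to inverses, factorizations or entrywise operations. We
assume that $\kappa$ exceeds an absolute constant.

\begin{itemize}
\item[(1)] For $n\ge m\kappa$, we construct one function in $\cF(L,\Delta)$ on which every such
method needs $\Omega(\kappa\log(2+m/\kappa))$ sequential rounds (Theorem~\ref{th:lower}). The
coefficients of the method may even be chosen with full knowledge of the function. Hence the
cost $O(\kappa\log m)$ of inexact Gluon is optimal when $\kappa\le m^\alpha$ for a fixed
$\alpha<1$. It is optimal for every shape, including square matrices, when
$\kappa\le m^{\alpha/2}$.

\item[(2)] We prove a matching upper bound of $O(\kappa\log(2+m/\kappa))$ rounds
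(Theorem~\ref{th:upper}). For $n\ge m\kappa$, the logarithm thus disappears from the round
complexity exactly when $\kappa=\Omega(m)$. This method stores up to $m^2$ matrices. It shows
that the lower bound is sharp and is not meant for practical use.

\item[(3)] For star-convex functions with a minimizer of norm at most $D_0$, let
$\kappa_c:=LD_0^2/\epsilon$. If $6000\le\kappa_c\le m^{\alpha/3}$, then
$\Omega(\kappa_c\log m/\log\kappa_c)$ rounds are necessary (Corollary~\ref{co:convex}). In this
range, the weight decay guarantee of \citet{qian2026} can be improved by at most a factor
$O(\log^2\kappa_c)$.
\end{itemize}

\section{Multiplication-only methods}

A method works with matrices of four types: $m\times n$, $n\times m$, $m\times m$ and
$n\times n$. The types are kept distinct when $m=n$; we remove this convention below.

\begin{definition}\label{def:model}
A \emph{multiplication-only method} maintains a set of \emph{available} matrices. At the start
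these are $I_m$, $I_n$ and the zero matrices. Transposes of available matrices, and real linear
combinations of available matrices of one type, are available at no cost. The coefficients are
arbitrary, and may be random or depend on $f$.

The method proceeds in \emph{rounds}. A round consists of finitely many \emph{operations},
whose inputs must be available before the round and whose results are available after it. An
operation is either a gradient call $\nabla f(X)$ at an $m\times n$ matrix $X$, or a product of
two matrices of compatible types. The output is an available $m\times n$ matrix.

We denote by $R$ the number of rounds, by $K$ the number of rounds containing a gradient call,
and by $N$ the number of rounds containing a product.
\end{definition}

A lower bound on $R$ is also a lower bound on the number of operations. Charging only for
non-scalar products is the classical convention of \citet{paterson1973}.

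\paragraph{What the definition covers}
It includes Muon, and Scion and Gluon with the spectral norm, under any polynomial solver. It
allows momentum, weight decay, error feedback, line searches and coefficients fitted to the
spectrum. It also includes Shampoo-type methods whose inverse roots come from polynomial
iterations, warm-started or not. It excludes row normalization, QR factorizations, and products
with outside matrices such as random sketches. Sketches that serve only to choose scalars are
allowed.

\paragraph{Inverses}
Inverses must be excluded for the logarithm to appear. Let $G$ be a gradient and $Y=GG^\top$.
Since Cauchy matrices are invertible, every function of $Y$ is a linear combination of
$(Y+jI)^{-1}$, $j=1,\dots,m$. If inversion were an operation, an exact LMO step would therefore
take four rounds.

\paragraph{Square matrices}
When $m=n$, one may wish to allow expressions such as $X^2$ or $X+X^\top+I$. Let $f$ depend
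only on the upper right block of $X$, of size $\lfloor m/2\rfloor\times\lceil m/2\rceil$. The
four blocks of a square matrix then have the four types, and a product of square matrices
consists of eight typed products in the same round. So our lower bounds hold for these methods
too, with $(m,n)$ replaced by $(\lfloor m/2\rfloor,\lceil m/2\rceil)$.

\section{The lower bound in the non-convex case}

The class $\cF(L,\Delta)$ is the one-layer case, with $L^1=0$, of the layer-wise
$(L^0,L^1)$-smooth class of \citet{riabinin2025} and \citet{qian2026}. Exact gradients satisfy
every bound on the variance. The next theorem therefore applies to those more general settings
as well.

\begin{theorem}\label{th:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let
$L,\Delta,\epsilon>0$, and suppose that
\[
T:=\lfloor c\kappa\rfloor\ge1\qquad\text{and}\qquad r:=\min\{m,\lfloor n/T\rfloor\}\ge1 .
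\]
Then there is $f\in\cF(L,\Delta)$ such that every run of a multiplication-only method that
outputs an $\epsilon$-stationary point of $f$ satisfies
\begin{equation}\label{eq:lower}
R\ \ge\ \frac{T}{26}\log_2\Big(2+\frac rT\Big)
\qquad\text{and}\qquad
K\,2^{N/T}\ \ge\ \frac T4\Big(\frac rT\Big)^{1/12}.
\end{equation}
\end{theorem}

The second inequality shows that gradient calls are a poor substitute for products. A method
with $K\le T(r/T)^{1/24}$ still needs $N\ge T(\frac1{24}\log_2\frac rT-2)$. We have not
optimized the constants, and the theorem makes no numerical prediction at present network
widths. It does not conflict with rank-free rates for the Frobenius norm of the gradient
\citep{peng2026}, which is a weaker criterion.

\paragraph{The idea of the construction}
The function has $T$ stages, which are revealed one after another. Each stage adds a degenerate
block to the gradient, with a few large singular values (the \emph{heavy} rows) and many equal
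small ones (the \emph{light} rows). A gate reveals the next stage only at points that have
moved far enough on the light rows without moving too far on the heavy rows. A polynomial of
low degree in the new block cannot produce such a point.

The heavy rows of a stage behave exactly like its light rows until that stage is revealed. All
matrices computed earlier thus have degree zero in the new block, however expensive they were.
A round at most doubles the degree, so the logarithmic cost recurs at every stage.

The underlying chain is that of \citet{carmon2020}. The cutoff that locates its last active
coordinate adapts a device of \citet{arjevani2023}. Spreading a chain over rows with disjoint
column supports also appears in \citet{zhang2026}, and \citet{hubler2026} use the same
condition on the aspect ratio. To our knowledge, the heavy rows, the gate and the resetting of
the degree are new.

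\section{Matching upper bounds}

Algorithm~\ref{alg:gluon} is the deterministic inexact Gluon method of \citet{qian2026}, with
two options for the LMO. Option~1 is the usual Newton--Schulz iteration. Option~2 reuses all
earlier work by maintaining the algebra generated by the past Gram matrices. In both options,
the coefficients depend only on $L$ and the gradients seen so far.

\begin{algorithm}[ht]
\caption{Deterministic Gluon with two multiplication-only LMOs}\label{alg:gluon}
\begin{algorithmic}[1]
\State \textbf{Input:} $L$, $\epsilon$, $X^0=0$, $\cA_0=\spn\{I_m\}$
\For{$k=0,1,2,\dots$}
\State $G_k=\nabla f(X^k)$; return $X^k$ if $\|G_k\|_\star\le\epsilon$
\State \textbf{Option 1} ($\delta=\frac12$): start from $Z=G_k/\|G_k\|_{\rm F}$,
\Statex \hskip 16mm repeat $Z\gets\frac12(3Z-ZZ^\top Z)$ for $\lceil2\log_2m\rceil+5$ steps,
and set $\hat D^k=-Z$
\State \textbf{Option 2} ($\delta=0$): build the algebra $\cA_{k+1}$ generated by $\cA_k$ and
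$G_kG_k^\top$,
\Statex \hskip 16mm and set $\hat D^k=-((G_kG_k^\top)^\dagger)^{1/2}G_k$
\State $X^{k+1}=X^k+\dfrac{(1-\delta)\|G_k\|_\star}{(1+\delta)^2L}\,\hat D^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $f\in\cF(L,\Delta)$. Algorithm~\ref{alg:gluon} can be run as a multiplication-only method,
and it returns an $\epsilon$-stationary point at the following cost.

\noindent 1. With Option 1, it uses at most $\lceil18\kappa\rceil(4\log_2m+13)$ operations.

\noindent 2. With Option 2 and $K_0:=\lceil2\kappa\rceil$, it uses at most
$6K_0+2K_0\log_2(1+2m/K_0)$ rounds and at most $3K_0+m^2$ operations.
\end{theorem}

Part 1 is essentially a special case of \citet[Theorem~4.3 and Proposition~B.1]{qian2026}; we
include its short proof. Part 2 rests on a potential that increases by at most $2m$ along any
chain of transpose-closed unital algebras of $m\times m$ matrices. An iteration that raises the
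potential by $j$ takes $O(\log(2+j))$ rounds.

\begin{corollary}\label{co:main}
Let $\kappa\ge1/c$, and consider the worst-case cost over $\cF(L,\Delta)$ of finding an
$\epsilon$-stationary point with a multiplication-only method.

\noindent 1. If $n\ge m\kappa$, the optimal number of rounds is
$\Theta\big(\kappa\log(2+m/\kappa)\big)$.

\noindent 2. Fix $\alpha\in(0,1)$. Suppose that $n\ge m\kappa$ and $\kappa\le m^\alpha$, or
that $n\ge m$ and $\kappa\le m^{\alpha/2}$. Then the optimal numbers of rounds and of
operations are both $\Theta(\kappa\log m)$, with constants depending only on $\alpha$, and
Option 1 attains them.
\end{corollary}

For $\kappa\ge m^2$, Option~2 uses $O(\kappa)$ operations, so some restriction on $\kappa$ is
necessary in part 2. We do not determine the optimal number of operations when $\kappa$ lies
between $m^{1-o(1)}$ and $m^2$.

\section{The lower bound for the star-convex case}

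Recall that $f$ is star-convex about a minimizer $X^*$ if
$f(\beta X^*+(1-\beta)X)\le\beta f(X^*)+(1-\beta)f(X)$ for all $X$ and $\beta\in[0,1]$. Let
$f$ also be $L$-smooth, with $\|X^*\|\le D_0$. Consider the iteration with weight decay
$\beta\in(0,1)$,
\[
X^0=0,\qquad X^{k+1}=(1-\beta)X^k+2\beta D_0\hat D^k,
\]
where $\hat D^k$ satisfies Assumption~\ref{as:lmo} for $M^k=\nabla f(X^k)$, $\delta=\frac12$
and $\epsilon_1=0$. Theorem~5.2 of \citet{qian2026} gives
\begin{equation}\label{eq:qr}
f(X^k)-f(X^*)\le(1-\beta)^k\big(f(0)-f(X^*)\big)+26\beta LD_0^2 .
\end{equation}
With Option~1, each iteration again takes $O(\log m)$ operations. The next theorem shows that
this factor is needed even for convex functions.

\begin{theorem}\label{th:convex}
Let $L,D_0,\epsilon>0$ and $\kappa_c=LD_0^2/\epsilon$. Let $T\ge2$ be an integer with
$2000\,T\ln(2T)\le\kappa_c$, and let $n\ge m\ge2^{16}T^3$. There is a convex $L$-smooth $f$,
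with a minimizer $X^*$ of norm $D_0$, such that every run of a multiplication-only method whose
output satisfies $f(X)-f(X^*)\le\epsilon$ has
\[
R\ \ge\ \frac T{16}\log_2\frac m{T^3}
\qquad\text{and}\qquad
K\,2^{N/T}\ \ge\ \frac T4\Big(\frac m{T^3}\Big)^{1/8}.
\]
\end{theorem}

\begin{corollary}\label{co:convex}
Fix $\alpha\in(0,1)$, and let $n\ge m$ and $6000\le\kappa_c\le m^{\alpha/3}$. Over the
$L$-smooth star-convex functions with $\|X^*\|\le D_0$, the optimal numbers of rounds and of
operations that a multiplication-only method needs for accuracy $\epsilon$ are both
\[
\Omega\Big(\frac{\kappa_c}{\log\kappa_c}\,\log m\Big)\qquad\text{and}\qquad
O\big(\kappa_c\log\kappa_c\,\log m\big),
\]
with constants depending only on $\alpha$.
\end{corollary}

The quantity $\kappa_c/\log\kappa_c$ is the oracle lower bound of \citet{guzman2015} for the
$\ell_\infty$ geometry, and we follow them in smoothing a maximum of shifted coordinates.
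Corollary~\ref{co:convex} multiplies this quantity by $\log m$ for multiplication-only methods.

\clearpage
\appendix
\part*{Appendix}

\section{Gated chains}\label{sec:chain}

Both lower bounds follow from the two propositions of this section.

\paragraph{Isolated index sets}
We regard a matrix of any of the four types as an $(m+n)\times(m+n)$ matrix supported on one
block. Its indices are the $m$ rows and the $n$ columns of $X$. A matrix $Y$ \emph{isolates} an
index set $I$ if $Y_{uv}=Y_{vu}=0$ for all $u\in I$ and $v\notin I$. Such matrices include
$I_m$ and $I_n$, and they are closed under linear combinations, transposes and products. This
gives the following fact.
\begin{quote}
(I) If all gradients computed so far isolate $I$, then every available matrix isolates $I$.
Taking the principal submatrix on $I$ then commutes with linear combinations, transposes and
products of available matrices.
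\end{quote}
In particular, if all gradients computed so far vanish on some column, then so does every
available $m\times n$ matrix.

\paragraph{The stages}
Fix integers $T,d\ge1$ and a number $B\ge1$. Put
\[
h:=4d^2,\qquad A:=8hB,\qquad\text{and let $\rho$ be an integer with }\rho\ge64h^4B^2 .
\]
For each \emph{stage} $t=1,\dots,T$, choose sets of rows $H_t\subset S_t$ with $|H_t|=h$ and
$|S_t|\le\rho$, in such a way that
\begin{equation}\label{eq:layout}
\text{for all }s<t,\quad\text{either}\quad S_t\subset S_s\setminus H_s
\quad\text{or}\quad S_t\cap S_s=\emptyset .
\end{equation}
Give each pair $(t,i)$ with $i\in S_t$ a column of its own, which requires
$n\ge\sum_t|S_t|$. Let $x_{t,i}$ be the entry of $X$ in row $i$ and column $(t,i)$.

Let $\lambda_{t,i}$ take the values $A,2A,\dots,hA$ as $i$ runs over $H_t$, and let
$\lambda_{t,i}=1$ on $S_t\setminus H_t$. Define
\[
z_t(X):=\frac1\rho\sum_{i\in S_t}\lambda_{t,i}\,x_{t,i},\qquad
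Q_t(X):=\sum_{i\in S_t}\frac{\lambda_{t,i}-1}{h^2A}\,x_{t,i}^2 .
\]
The weights in $Q_t$ vanish outside $H_t$ and lie in $[\frac1{2h^2},\frac1h]$ on $H_t$.
Therefore
\begin{equation}\label{eq:basic}
Q_t(X)\le\|X\|^2,\qquad \max_{i\in H_t}|x_{t,i}|\le h\sqrt{2Q_t(X)},\qquad
\frac1\rho\sum_{i\in H_t}\lambda_{t,i}\le\frac{h^2A}{\rho}\le\frac1{8hB}.
\end{equation}
Along a line with direction $U$, $\|U\|\le1$, the first of these bounds and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:Qder}
|Q_t'|\le2\sqrt{Q_t},\qquad 0\le Q_t''\le2 .
\end{equation}
We say that $X$ \emph{clears stage $t$} if $|z_t(X)|\ge\frac12$ and $Q_t(X)<2B^2$.

\begin{proposition}\label{pr:poly}
Suppose that $x_{t,i}=p(\lambda_{t,i})$ for all $i\in S_t$, where $p$ is a polynomial of degree
at most $d$ with $p(0)=0$. Then $X$ does not clear stage $t$.
\end{proposition}

\begin{proof}
Assume $Q_t(X)<2B^2$. By \eqref{eq:basic}, $|p(jA)|<2hB$ for $j=1,\dots,h$. Let $\mu$ be the
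maximum of $|p|$ on $[0,hA]$. Markov's inequality \citep{borwein1995} states that
$\max|p'|\le(2d^2/\ell)\max|p|$ on any interval of length $\ell$. Hence $|p'|\le\mu/(2A)$ on
$[0,hA]$.

Every point of this interval is within distance $A$ of one of the points $jA$. So
$\mu<2hB+\mu/2$, that is, $\mu<4hB$. Since $p(0)=0$, we get $|p(1)|\le\mu/(2A)<\frac14$. The
last bound in \eqref{eq:basic} now yields
$|z_t(X)|\le|p(1)|+\frac{2hB}{8hB}<\frac12$.
\end{proof}

\begin{definition}\label{def:gated}
Let $z=(z_1,\dots,z_T)$ and $Q=(Q_1,\dots,Q_T)$. A function $f(X)=g(z(X),Q(X))$, with $g$
continuously differentiable, is a \emph{gated chain} if the following holds for each
$t\in\{0,\dots,T-1\}$ and each $X$ that vanishes on the columns of all stages $s>t$:

\noindent (i) $\partial g/\partial z_s=0$ at $X$ for all $s>t+1$;

\noindent (ii) if $t\ge1$ and $X$ does not clear stage $t$, then also
$\partial g/\partial z_{t+1}=0$ at $X$.
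\end{definition}

\begin{proposition}\label{pr:phase}
If a multiplication-only method, run on a gated chain, outputs a matrix that clears stage $T$,
then
\[
K\ge T,\qquad R\ge T\log_2(2d+2),\qquad K\,2^{N/T}\ge(d+1)T .
\]
\end{proposition}

\begin{proof}
The entry of $\nabla f(X)$ in row $i$ and column $(s,i)$ is
\begin{equation}\label{eq:grad}
a_s\lambda_{s,i}+b_s(\lambda_{s,i}-1)x_{s,i},\qquad\text{where}\quad
a_s:=\frac1\rho\frac{\partial g}{\partial z_s},\quad
b_s:=\frac2{h^2A}\frac{\partial g}{\partial Q_s}.
\end{equation}
All other entries are zero. The scalars $a_s$ and $b_s$ depend on $X$ but not on $i$.

{\bf Step 1: the stages open in order.}
Call stage $s$ \emph{open} once some gradient call has had $a_s\ne0$. As long as stage $s$ is
not open, all computed gradients and all available $m\times n$ matrices vanish on its columns.
This follows by induction over the rounds from (I) and \eqref{eq:grad}.

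Suppose that exactly the stages $1,\dots,t$ are open before some round. By
Definition~\ref{def:gated}, this round can open only stage $t+1$. If $t\ge1$, it can do so only
by querying a matrix that clears stage $t$. The output has $z_T\ne0$, so all stages are
eventually opened, in order and in different rounds.

Let \emph{phase $t$} start with the round that opens stage $t$ and end just before the round
that opens stage $t+1$. Phase $T$ lasts until the end of the run. At the end of each phase $t$,
some available matrix clears stage $t$.

{\bf Step 2: a degree attached to stage $t$.}
Fix $t$ and consider the run up to the end of phase $t$. For $i\in S_t$, let $I_i$ consist of
row $i$, followed by the columns $(s,i)$ with $s\le t$ and $i\in S_s$, in increasing order of
$s$. By \eqref{eq:layout}, the same stages $s$ occur for all $i\in S_t$, and $\lambda_{s,i}=1$
for those with $s<t$. Stages beyond $t$ are not open, so all computed gradients isolate $I_i$,
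and (I) applies. Write $Y^{[i]}$ for the principal submatrix of $Y$ on $I_i$.

Say that an available matrix $Y$ has \emph{degree at most $e$} if there is a matrix-valued
polynomial $P$ of degree at most $e$ such that
\[
Y^{[i]}=P(\lambda_{t,i})\ \text{ for all }i\in S_t,\qquad
\text{and $P(0)$ isolates the last index.}
\]
The identities have degree $0$. Linear combinations and transposes preserve a degree bound, and
the bounds add under products.

Suppose an $m\times n$ matrix $X$ has degree at most $e$. Then $x_{t,i}=p(\lambda_{t,i})$ with
$\deg p\le e$ and $p(0)=0$. By \eqref{eq:grad}, the entries of $\nabla f(X)^{[i]}$ belonging to
stages $s<t$ are the constants $a_s$. The entry belonging to stage $t$ is the value at
$\lambda=\lambda_{t,i}$ of
\[
a_t\lambda+b_t(\lambda-1)p(\lambda),
\]
and this polynomial vanishes at $\lambda=0$. Thus $\nabla f(X)$ has degree at most $e+1$.

Before stage $t$ is open, the stage-$t$ entry is zero, so the gradient has degree $0$.
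Consequently, \emph{every matrix available before phase $t$ has degree $0$}.

{\bf Step 3: counting.}
After the first round of phase $t$, which contains a gradient call, all degrees are at most
$1$. A later round turns a common bound $e\ge1$ into at most $2e$, and into at most $e+1$ if it
contains no product. Let $R_t,K_t,N_t$ be the counts of Definition~\ref{def:model} within phase
$t$. By induction, all degrees at the end of the phase are at most
$\min\{2^{R_t-1},K_t2^{N_t}\}$. Step~1 and Proposition~\ref{pr:poly} therefore give
\[
2^{R_t-1}\ge d+1\qquad\text{and}\qquad K_t2^{N_t}\ge d+1 .
\]
Summing $R_t\ge\log_2(2d+2)$ and $K_t\ge1$ over $t$ proves the first two claims. The third
follows from the AM--GM inequality, since
$(K/T)^T2^N\ge\prod_tK_t2^{N_t}\ge(d+1)^T$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

We use the function $F:\R^T\to\R$ of \citet{carmon2020},
\[
F(z):=-\Phi(z_1)+\sum_{t=2}^T\big[\Psi(-z_{t-1})\Phi(-z_t)-\Psi(z_{t-1})\Phi(z_t)\big].
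\]
Here $\Phi(u)=\sqrt e\int_{-\infty}^ue^{-w^2/2}\,dw$, while $\Psi(u)=0$ for $u\le\frac12$ and
$\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>\frac12$. Their Lemmas 1--3 give the following facts.
\begin{itemize}
\item[(F1)] $\Psi$ is infinitely differentiable, $0\le\Psi<e$, and $\Psi'$ and $\Psi''$ are
bounded.
\item[(F2)] $F(0)-\inf F\le12T$, and $\nabla F$ is Lipschitz in the Euclidean norm with an
absolute constant.
\item[(F3)] If $|z_T|<1$, then $\|\nabla F(z)\|_2>1$.
\end{itemize}
Differentiating the formula for $F$ shows that, for $s\ge2$,
\begin{equation}\label{eq:Fder}
z_s=0\quad\Longrightarrow\quad \partial_sF(z)=-\sqrt e\,\Psi(|z_{s-1}|).
\end{equation}

We will construct an $L_0$-smooth $f$, with $L_0\ge1$ an absolute constant, such that
$f(0)-\inf f\le14T$ and every run that outputs a $\frac12$-stationary point satisfies
\begin{equation}\label{eq:goal}
R\ge T,\qquad R\ge T\Big(\frac1{12}\log_2\frac rT-1\Big),\qquad
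K\,2^{N/T}\ge\frac T4\Big(\frac rT\Big)^{1/12}.
\end{equation}

This suffices. The first two bounds give $T\log_2(r/T)\le24R$. Since
$\log_2(2+y)\le2+\max\{0,\log_2y\}$ for $y>0$, we obtain \eqref{eq:lower}. To rescale, put
$\ell=2L_0\epsilon/L$ and $\tilde f(X)=(L\ell^2/L_0)f(X/\ell)$. Then $\tilde f$ is $L$-smooth
and $\nabla\tilde f(X)=2\epsilon\nabla f(X/\ell)$. Also
$\tilde f(0)-\inf\tilde f\le56L_0T\epsilon^2/L\le\Delta$ for $c:=1/(56L_0)$. Scalar multiples
are free, so a run on $\tilde f$ gives a run on $f$ with the same counts.

\subsection{The case $r<2^{22}T$}

Take $f(X)=F(X_{11},\dots,X_{1T})$, which is possible because $n\ge T$. The gradient is
supported on one row, so $\|\nabla f\|_\star=\|\nabla F\|_2$. Smoothness and the bound on the
gap follow from (F2).

By (I) and \eqref{eq:Fder}, after $j$ rounds containing gradient calls, all available
$m\times n$ matrices vanish outside the first $j$ columns. Hence (F3) gives $R\ge K\ge T$. This
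implies \eqref{eq:goal}, because $(r/T)^{1/12}<4$.

\subsection{The case $r\ge2^{22}T$}

In Appendix~\ref{sec:chain}, take
\[
d:=\Big\lfloor\Big(\frac r{2^{22}T}\Big)^{1/12}\Big\rfloor\ge1,\qquad B:=4h\sqrt T,\qquad
\rho:=r .
\]
Then $64h^4B^2=2^{22}d^{12}T\le\rho$, as required. Let $H_1,\dots,H_T$ be disjoint subsets of
$\{1,\dots,r\}$ of size $h$, and put
$S_t:=\{1,\dots,r\}\setminus(H_1\cup\dots\cup H_{t-1})$. Condition \eqref{eq:layout} holds, and
at most $rT\le n$ columns are used. At least $r/2$ of the rows $1,\dots,r$ lie in no $H_t$; we
call these rows \emph{light}.

Let $\Gamma=0$ on $(-\infty,1]$, let $\Gamma=1$ on $[2,\infty)$, and let
$\Gamma(1+u)=10u^3-15u^4+6u^5$ for $u\in[0,1]$. This is a $C^2$ function with $0\le\Gamma\le1$
and $0\le\Gamma'\le2$. With $z_{>t}:=(z_{t+1},\dots,z_T)$, define
\begin{align*}
E_t(z)&:=\sqrt e\,\Psi(|z_t|)\,z_{t+1}\big(1-\Gamma(16\|z_{>t}\|_2^2)\big),
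\qquad 1\le t<T,\\
\Pi(Q)&:=\Big(1+\frac1T\sum_{t=1}^TQ_t^2\Big)^{1/2},\\
g(z,Q)&:=F(z)+\sum_{t=1}^{T-1}E_t(z)\,\Gamma(Q_t/B^2)+\Pi(Q),
\end{align*}
and let $f(X):=g(z(X),Q(X))$. The middle sum is the gate. The term $\Pi$ prevents the gate from
creating stationary points.

On the closed support of $E_t$ we have $|z_t|\ge\frac12$ and $\|z_{>t}\|_2^2\le\frac18$. These
supports are therefore pairwise disjoint, and $|E_t|\le e^{3/2}/\sqrt8<2$. Since $f(0)=F(0)+1$
and $f\ge\inf F-1$, (F2) gives $f(0)-\inf f\le12T+2\le14T$.

{\bf Step 1: $f$ is a gated chain.}
Let $z_{>t}=0$ and $s>t$. For $j>t$, the function $E_j$ vanishes near $z$. For $j\le t$, the
derivative of $\|z_{>j}\|_2^2$ with respect to $z_s$ is $2z_s=0$. Hence $\partial_sE_j(z)=0$,
with the single exception $\partial_{t+1}E_t(z)=\sqrt e\,\Psi(|z_t|)$ for $t\ge1$.

Together with \eqref{eq:Fder}, this gives $\partial g/\partial z_s=0$ for $s>t+1$. For $t\ge1$
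it gives
\[
\frac{\partial g}{\partial z_{t+1}}=-\sqrt e\,\Psi(|z_t|)\big(1-\Gamma(Q_t/B^2)\big),
\]
which is zero unless $|z_t|>\frac12$ and $Q_t<2B^2$.

{\bf Step 2: smoothness.}
Let $\|U\|\le1$, and let primes denote derivatives in the direction $U$. The terms with
$\lambda_{t,i}=1$ contribute to $z(U)$ an average of $r$ vectors, one for each row. Each of
these vectors is formed from distinct entries of that row of $U$, so it has Euclidean norm at
most $1$. By \eqref{eq:basic}, the other terms contribute at most $1/(8hB)$ to each coordinate.
Thus
\[
\|z(U)\|_2\le1+\frac{\sqrt T}{8hB}\le2 .
\]
By (F2), the second derivative of $F(z(X))$ is bounded by an absolute constant.

Next, $E_t$ is the product of $\sqrt e\,\Psi(|z_t|)$ and the function
$y\mapsto y_1(1-\Gamma(16\|y\|_2^2))$ evaluated at $y=z_{>t}$. The latter vanishes outside the
unit ball. Its value, gradient and Hessian are thus bounded in Euclidean and operator norm by
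constants independent of the dimension. The derivatives of $\Gamma(Q_t/B^2)$ vanish unless
$Q_t\le2B^2$. In that range, \eqref{eq:Qder} and $B\ge16$ give $|Q_t'|/B^2\le1$ and
$Q_t''/B^2\le1$. So each term $E_t\Gamma(Q_t/B^2)$ has a second derivative bounded by an
absolute constant. The supports are disjoint, so the same is true of the sum.

Finally,
\[
\Pi''=\frac1{T\Pi}\sum_t\big((Q_t')^2+Q_tQ_t''\big)-\frac{(\Pi')^2}{\Pi}.
\]
By Cauchy--Schwarz, $(\Pi')^2\le\frac1T\sum_t(Q_t')^2$ and $\frac1T\sum_tQ_t\le\Pi$. With
\eqref{eq:Qder}, this yields $0\le\Pi''\le6$.

Hence $|\nabla^2f(X)[U,U]|\le C\|U\|^2$ for an absolute constant $C$. By polarization,
$|\nabla^2f(X)[U,V]|\le2C$ whenever $\|U\|,\|V\|\le1$. So $f$ is $2C$-smooth.

{\bf Step 3: every $\frac12$-stationary point clears stage $T$.}
Let $\|\nabla f(X)\|_\star\le\frac12$. For a unit vector $v\in\R^T$, let $U$ have entries
$u_{t,i}=v_t$ for all $t$ and all light rows $i$, and zeros elsewhere. Its nonzero rows are
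unit vectors with disjoint supports, so $\|U\|=1$. Moving along $U$ leaves $Q$ unchanged, and
$z(U)=\theta v$, where $\theta\ge\frac12$ is the fraction of light rows. Choosing $v$ parallel
to $\nabla_zg$ gives
\begin{equation}\label{eq:zgrad}
\|\nabla_zg\|_2\le2\|\nabla f(X)\|_\star\le1 .
\end{equation}

We claim that $q:=\max_tQ_t(X)$ is at most $B^2$. Suppose not. Let $\hat X$ keep the entries
$x_{t,i}$ with $i\in H_t$, for all $t$, and be zero elsewhere. These entries lie in distinct
rows and distinct columns. By \eqref{eq:basic},
\[
\|\hat X\|\le\nu:=h\sqrt{2q}\qquad\text{and}\qquad
\|z(\hat X)\|_2\le\frac{\sqrt T}{8hB}\,\nu\le\nu .
\]
The derivative of $Q_t$ at $X$ in the direction $\hat X$ is $2Q_t$. Put
$\zeta:=(\frac1T\sum_tQ_t^2)^{1/2}$, so that $\zeta\ge q/\sqrt T\ge1$. Then
\[
\langle\nabla f(X),\hat X\rangle=\langle\nabla_zg,z(\hat X)\rangle
+\sum_{t<T}E_t(z)\,\frac{2Q_t}{B^2}\,\Gamma'\Big(\frac{Q_t}{B^2}\Big)
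+\frac{2\zeta^2}{\sqrt{1+\zeta^2}} .
\]
The first term is at least $-\nu$ by \eqref{eq:zgrad}. The sum has at most one nonzero term,
whose absolute value is at most $2\cdot4\cdot2=16\le\nu$. The last term is at least
\[
\sqrt2\,\zeta\ \ge\ \frac{\sqrt2\,q}{\sqrt T}\ =\ \frac{\sqrt q}{h\sqrt T}\,\nu\ \ge\ 4\nu .
\]
So $\langle\nabla f(X),\hat X\rangle\ge2\nu$, and $\|\nabla f(X)\|_\star\ge2$. This
contradiction proves the claim.

All the factors $\Gamma(Q_t/B^2)$ therefore vanish, and $\nabla_zg=\nabla F(z)$. By
\eqref{eq:zgrad} and (F3), $|z_T|\ge1$. Since $Q_T\le B^2$, the point $X$ clears stage $T$.

Proposition~\ref{pr:phase} now applies. As $d+1>2^{-22/12}(r/T)^{1/12}>\frac14(r/T)^{1/12}$, it
gives \eqref{eq:goal}. \qed

\section{Proofs for the upper bounds}

\subsection{A technical lemma}

Let $\cA$ be an algebra of real $m\times m$ matrices that contains $I_m$ and is closed under
transposition. We use two standard facts on finite-dimensional $C^*$-algebras
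\citep[Sections III.1--III.2]{davidson1996}.

First, the complex span of $\cA$ is isomorphic to a direct sum
$\bigoplus_{i=1}^aM_{n_i}(\mathbb C)$ of full matrix algebras, with $\sum_in_i\le m$. Second,
consider a unital inclusion of this sum in another such sum
$\bigoplus_{l=1}^bM_{n'_l}(\mathbb C)$. After a unitary change of basis, it places
$\mu_{il}\ge0$ copies of the $i$-th summand along the block diagonal of the $l$-th summand,
where $n'_l=\sum_i\mu_{il}n_i$.

Define the potential
\[
\phi(\cA):=2\sum_{i=1}^an_i-a\ \in\ [1,2m].
\]

\begin{lemma}\label{lm:algebra}
Let $Y$ be symmetric, and let $\cB$ be the algebra generated by $\cA$ and $Y$. Put
$\cW:=\cA+\spn\{UYV:U,V\in\cA\}$, and let $\cW^e$ be the span of all products of $e$ elements
of $\cW$. Then $j:=\phi(\cB)-\phi(\cA)$ is nonnegative, and $\cW^e=\cB$ for all $e\ge(j+1)^2$.
\end{lemma}

\begin{proof}
Passing to complex spans preserves dimensions, so we may work over $\mathbb C$, with the
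notation above for $\cA\subset\cB$. Let $s_l:=\sum_i\mu_{il}\ge1$ and $S:=\sum_ls_l$. The
inclusion is injective, so $\sum_l\mu_{il}\ge1$ for every $i$. Hence $S\ge\max\{a,b\}$, and
\[
\sum_ln_l'-\sum_in_i=\sum_in_i\Big(\sum_l\mu_{il}-1\Big)\ge S-a .
\]
It follows that $j\ge2(S-a)+a-b=(S-a)+(S-b)\ge0$.

Now view $\cB$ as an $\cA$-bimodule. Its $l$-th summand splits into $s_l^2$ rectangular blocks.
Each block is a simple bimodule, because full matrix algebras act on it from both sides. So
$\cB$ has composition length $\sum_ls_l^2$, while $\cA$ has length $a$. A strictly increasing
chain of sub-bimodules from $\cA$ to $\cB$ thus has at most
\[
\sum_ls_l^2-a=\sum_l(s_l-1)^2+(S-a)+(S-b)\le(S-b)^2+j\le j^2+j
\]
steps.

The spaces $\cW^0:=\cA\subset\cW\subset\cW^2\subset\cdots$ are sub-bimodules with union $\cB$.
Since $\cW^{e+1}=\spn(\cW^e\cW)$, the chain is constant from the first time that two
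consecutive terms agree. It therefore reaches $\cB$ within $j^2+j$ steps.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Suppose that $\hat D^k$ satisfies Assumption~\ref{as:lmo} for $M^k=G_k$ and $\epsilon_1=0$.
Smoothness and the choice of step size give
\[
f(X^{k+1})\le f(X^k)-\frac{(1-\delta)^2}{2(1+\delta)^2L}\|G_k\|_\star^2 .
\]
So the algorithm returns within $\lceil18\kappa\rceil$ iterations if $\delta=\frac12$, and
within $K_0$ iterations if $\delta=0$.

1. The map $\psi(x)=\frac12(3x-x^3)$ sends $[0,1]$ into itself, and
\[
1-\psi(x)^2=(1-x^2)^2(1-x^2/4)\le(1-x^2)^2 .
\]
Normalize $G_k$ to Frobenius norm $1$, so that its nuclear norm is at least $1$. The singular
values below $1/(4m)$ then carry at most a quarter of the nuclear norm.

For $J=\lceil2\log_2m\rceil+5$ we have $2^J\ge32m^2$. After $J$ steps, each of the other
singular values has been mapped to a number whose square is at least $1-e^{-2}$, and hence to at
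least $\frac23$. Thus $\|\hat D^k\|\le1$ and
$\langle G_k,\hat D^k\rangle\le-\frac12\|G_k\|_\star$. An iteration uses one gradient call and
$2J\le4\log_2m+12$ products.

2. Let $Y_k=G_kG_k^\top$. The matrix $(Y_k^\dagger)^{1/2}$ is a polynomial in $Y_k$, so it lies
in $\cA_{k+1}$, and $\hat D^k$ solves the LMO exactly.

Suppose that all of $\cA_k$ is available. One round computes $G_k$, and a second computes
$Y_k$. Two more rounds make the space $\cW$ of Lemma~\ref{lm:algebra} available, with
$\cA=\cA_k$ and $Y=Y_k$. Multiplying all pairs from a basis of $\cW^e$ gives $\cW^{2e}$ in one
round. With $j_k:=\phi(\cA_{k+1})-\phi(\cA_k)$, the lemma shows that $\cA_{k+1}$ is available
after $\lceil2\log_2(1+j_k)\rceil$ further rounds. One last round computes $\hat D^k$.

Iteration $k$ therefore takes at most $6+2\log_2(1+j_k)$ rounds. Since $j_k\ge0$ and
$\sum_kj_k\le2m$, concavity of the logarithm gives the bound on the number of rounds.

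Apart from the three operations that produce $G_k$, $Y_k$ and $\hat D^k$, a product has to be
carried out only if it increases the dimension of the space of available $m\times m$ matrices.
This happens at most $m^2$ times. \qed

\subsection{Proof of Corollary \ref{co:main}}

In Theorem~\ref{th:lower} we have $c\kappa/2\le T\le\kappa$. If $n\ge m\kappa$, then $r=m$, and
part 1 follows from Theorem~\ref{th:lower} and part 2 of Theorem~\ref{th:upper}.

Under the first hypothesis of part 2, $r/T\ge m^{1-\alpha}$. Under the second,
$r\ge\lfloor m/T\rfloor\ge m/(2T)$, so $r/T\ge m^{1-\alpha}/2$. In both cases
$\log_2(2+r/T)\ge\frac{1-\alpha}2\log_2m$. Part 1 of Theorem~\ref{th:upper} gives the matching
upper bound. \qed

\section{Proofs for the star-convex case}

\subsection{Proof of Theorem \ref{th:convex}}

In Appendix~\ref{sec:chain}, take
\[
d:=\Big\lfloor\frac14\Big(\frac m{T^3}\Big)^{1/8}\Big\rfloor\ge1,\qquad B:=2T,\qquad
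\rho:=64h^4B^2=2^{16}d^8T^2 .
\]
Since $T\rho\le m\le n$, we may choose $S_1,\dots,S_T$ disjoint and of size $\rho$.

{\bf Step 1: a smooth maximum.}
Let $\gamma:=1+1/\ln(2T)\in(1,2)$. For $v\in\R^{2T}$, define
\[
\smax(v):=\max\Big\{\langle\pi,v\rangle-\tfrac14\|\pi\|_\gamma^2\ :\ \pi\ge0,\
\textstyle\sum_j\pi_j=1\Big\}.
\]
This function is convex and nondecreasing in each coordinate, and
$\max_jv_j-\frac14\le\smax(v)\le\max_jv_j$.

The function $\frac12\|\cdot\|_\gamma^2$ is $(\gamma-1)$-strongly convex with respect to
$\|\cdot\|_\gamma$ \citep{ball1994}, and $\|\cdot\|_1\le e\|\cdot\|_\gamma$ on $\R^{2T}$. So
$\frac14\|\cdot\|_\gamma^2$ is strongly convex with respect to $\|\cdot\|_1$, with modulus
$1/(2e^2\ln(2T))$. Consequently the maximizer $\pi(v)$ is unique, equals $\nabla\smax(v)$, and
satisfies
\begin{equation}\label{eq:pilip}
\|\pi(v)-\pi(w)\|_1\le15\ln(2T)\,\|v-w\|_\infty .
\end{equation}
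On the simplex, the partial derivatives of $\frac14\|\pi\|_\gamma^2$ are
$\frac12\|\pi\|_\gamma^{2-\gamma}\pi_j^{\gamma-1}\in[0,\frac12]$. The optimality conditions
therefore give
\begin{equation}\label{eq:support}
\pi_j(v)>0\quad\Longrightarrow\quad v_j\ge\max_lv_l-\tfrac12 .
\end{equation}

{\bf Step 2: the function.}
For $t=1,\dots,T$, put
\[
v_t:=-z_t-t,\qquad v_{T+t}:=\sqrt{1+Q_t}-1-2T,
\]
and let $f(X):=\smax(v(X))$. Each $v_j$ is a convex function of $X$, so $f$ is convex.

By \eqref{eq:basic} and \eqref{eq:Qder}, each $v_j$ is $2$-Lipschitz in the spectral norm, and
its second derivative in any direction of norm at most $1$ lies in $[0,1]$. Its Hessian is
positive semidefinite, so $v_j$ is $1$-smooth. Since $\nabla f=\sum_j\pi_j\nabla v_j$,
inequality \eqref{eq:pilip} shows that $f$ is smooth with constant
$60\ln(2T)+1\le61\ln(2T)$.

{\bf Step 3: $f$ is a gated chain.}
For $1\le t\le T$,
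\begin{equation}\label{eq:clear}
\max_jv_j(X)\le-t-\tfrac12\quad\Longrightarrow\quad X\text{ clears stage }t .
\end{equation}
Indeed, the bound on $v_t$ gives $z_t\ge\frac12$, and the bound on $v_{T+t}$ gives
$\sqrt{1+Q_t}<2T=B$.

Now let $X$ vanish on the columns of all stages $s>t$. Then $v_s=-s$ for $t<s\le T$, and
$\partial g/\partial z_s=-\pi_s$. For $t+1<s\le T$ we have $v_s\le v_{t+1}-1$, so $\pi_s=0$ by
\eqref{eq:support}. If $t\ge1$ and $\pi_{t+1}>0$, then \eqref{eq:support} gives
$\max_jv_j\le-t-\frac12$, and $X$ clears stage $t$ by \eqref{eq:clear}.

{\bf Step 4: near-minimizers clear stage $T$.}
Let $X^*$ have entries $x_{t,i}=4T$ for all $t$ and all $i\in S_t\setminus H_t$, and zeros
elsewhere. These entries lie in distinct rows and distinct columns, so $\|X^*\|=4T$.

At $X^*$ we have $z_t\ge2T$ and $Q_t=0$. Thus $v_t\le-2T-1$ and $v_{T+t}=-2T$ for all $t\le T$.
By \eqref{eq:support}, $\pi_t=0$ for $t\le T$. Also $\nabla Q_t(X^*)=0$. Hence
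$\nabla f(X^*)=0$, so $X^*$ is a minimizer, and $f(X^*)\le-2T$.

If $f(X)-f(X^*)\le T/2$, then $\max_jv_j(X)\le-\frac32T+\frac14\le-T-\frac12$, because $T\ge2$.
By \eqref{eq:clear}, $X$ clears stage $T$.

{\bf Step 5: rescaling.}
Put $\ell=D_0/(4T)$ and $\tilde f(X)=\frac{L\ell^2}{61\ln(2T)}f(X/\ell)$. This function is
convex and $L$-smooth, and it has a minimizer of norm $D_0$. The gap $T/2$ for $f$ corresponds
to the gap $LD_0^2/(1952\,T\ln(2T))\ge\epsilon$ for $\tilde f$.

Proposition~\ref{pr:phase}, with $d+1\ge\frac14(m/T^3)^{1/8}$, now gives the stated bound on
$K2^{N/T}$. Since $\log_2(m/T^3)\ge16$, it also gives
\[
R\ \ge\ T\Big(\frac18\log_2\frac m{T^3}-1\Big)\ \ge\ \frac T{16}\log_2\frac m{T^3}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{co:convex}}

Let $T$ be the largest integer with $2000\,T\ln(2T)\le\kappa_c$. Then $T\ge2$ and
$T=\Theta(\kappa_c/\log\kappa_c)$. Moreover, $2^{16}T^3\le\kappa_c^3\le m^\alpha$. So
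Theorem~\ref{th:convex} applies, with $m/T^3\ge m^{1-\alpha}$, and gives the lower bound.

For the upper bound, smoothness gives $f(0)-f(X^*)\le LD_0^2/2$. Take $\beta=1/(52\kappa_c)$ in
\eqref{eq:qr}. After $\lceil52\kappa_c\ln\kappa_c\rceil$ iterations, each of the two terms on
the right is at most $\epsilon/2$. With Option~1, every iteration uses $O(\log m)$ operations.
\qed

\end{document}
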